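# Strategy Sharing with Individual Views: Decidability and Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

The logic HyperATL$^*_S$ can require several agents to use the same strategy. Its agents all read the same history, so agents that share a strategy always choose the same action. We study sharing as it occurs in replicated systems, where each agent runs the common strategy on its *own view*. Strategies are deterministic and have synchronous perfect recall, and a view is a function of the signal emitted by the current state.

We determine exactly which views and sharing constraints admit decidable model checking over all finite game structures. The only obstruction is a pattern that we call a *relayed fork*, and it can be detected in polynomial time. **(1)** If a coalition with at least one opponent has a relayed fork, it is undecidable whether the coalition can maintain an invariant. This can happen with three hierarchically informed agents. **(2)** Without relayed forks, model checking of the full logic is decidable. **(3)** For every fixed fork-free choice of views and sharing for a nonempty coalition with an opponent, the invariant problem is complete for $d$-EXPTIME or for $(d-1)$-EXPSPACE, and the class is computable from that choice. Two agents suffice to obtain $d$-EXPTIME for every $d\ge1$.

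## 1 Introduction

Multi-agent systems are often built by copying one program to many agents (Attie and Emerson 1998). Alternating-time temporal logic (ATL$^*$) cannot ask whether such a program exists, because it gives each member of a coalition a separate strategy (Alur, Henzinger, and Kupferman 2002). Beutner and Finkbeiner (2024a) therefore introduced HyperATL$^*_S$. Its quantifier $\langle\!\langle A\rangle\!\rangle_\xi\,\pi$ ranges over strategies for $A$ that coincide for all agents related by $\xi$. The outcome is bound to $\pi$ and can be compared with other outcomes. One can thus ask whether identical robots are as fast as individually programmed ones.

**Views.** In HyperATL$^*_S$, a strategy reads the global history. Two agents with the same strategy have the same input, and hence the same output. The known model-checking algorithm uses exactly this fact: it enforces sharing by equating actions.

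A replicated program works differently. Each copy reads the world from its own position, so the copies can act differently.

**Example 1.** Two robots compete for a door. The system emits their request bits $(x,y)$. Each robot reads its own bit first, so robot 1 sees $(x,y)$ and robot 2 sees $(y,x)$. The rule "enter if only my bit is set" is one program, and it lets exactly one robot enter on $(1,0)$. No shared strategy over the global history does this.

With views, sharing constrains *different executions*: what robot 1 does after $(1,0)$ is what robot 2 does after $(0,1)$. The set of strategy trees that obey such a constraint is in general not regular (Ehlers and Finkbeiner 2017).

**Relayed Forks.** Without sharing, the boundary of decidability is classical. The agents must be *hierarchical*, that is, linearly ordered by their information (Peterson and Reif 1979; Pnueli and Rosner 1990; Finkbeiner and Schewe 2005).

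With sharing, this criterion fails. Add to Example 1 a door controller that sees only $x$. The three agents are hierarchical, yet we show that their invariant problem is undecidable. The robots' common strategy connects an execution in which the controller sees $x$ to one in which it sees $y$. We call such a connection a *relayed fork*.

**Model Checking.** Our main result is that relayed forks are the only source of undecidability (Theorem 1). In their absence, we decide all of HyperATL$^*_S$ with views and construct finite-state shared strategies for the outermost quantifier.

Algorithms for hierarchical games eliminate one agent at a time. This is not possible here, since a well-informed and a poorly informed agent may use the same strategy. We instead divide the *domain of the strategy* according to the set of observations that occur in a history, and eliminate these parts one at a time.

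**Complexity.** We determine the complexity of the invariant problem for each fixed fork-free choice of views and sharing (Theorem 2). It is governed by a parameter that we call the *height*. Without sharing, the height is at most the number of agents. With sharing, it is unbounded for two agents.

We also treat injective views, as in Example 1, when they are part of the input. The problem is then 2-EXPTIME-complete, both for invariants and for LTL objectives (Theorem 3).

## 2 Related Work

HyperATL$^*_S$ extends HyperATL$^*$ (Beutner and Finkbeiner 2023, 2024a). We keep the outer loop of its model-checking algorithm and replace the elimination of a quantifier. Hyper Strategy Logic can use a strategy on several paths and is undecidable. Its decidable single-path-elimination fragment uses each strategy on one path, under complete information (Beutner and Finkbeiner 2024b).

The closest work is that of Ehlers and Finkbeiner (2017). They solve LTL synthesis for identical processes that read rotations of the entire input. They also exhibit an undecidable symmetric architecture without an information fork, in which one process reads the output of another. Rotations are a special case of injective views, and our simultaneous treatment of symmetric histories extends their idea of collapsing rotated inputs. Bouyer, Markey, and Vester (2014) also apply one strategy to permuted histories. They study Nash equilibria, and obtain decidability for bounded memory and undecidability in general. Neither paper characterizes the decidable cases.

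For separate strategies, hierarchical information yields decidability for games and architectures (Peterson and Reif 1979; Pnueli and Rosner 1990; Kupferman and Vardi 2001) and for ATL$^*$ (Berthon, Maubert, and Murano 2017). Finkbeiner and Schewe (2005) characterize the decidable architectures by the absence of information forks. Berwanger, Mathew, and van den Bogaard (2018) let the hierarchy change during a play, and Bollig et al. (2026) classify communication assumptions for two processes. These results do not impose a common strategy on different views.

We use three ideas from this literature: the narrowing of tree automata by Kupferman and Vardi, the two-process undecidability argument of Pnueli and Rosner, and the lower-bound method of Peterson and Reif.

Our classification fixes the views and the sharing constraint, and lets the game structure vary. It does not classify individual transition graphs or architectures with fixed internal wiring.

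## 3 Preliminaries

We apply functions to words letter by letter. The set of letters of a word $u$ is $\alpha(u)$. The kernel of a function $m$ is $\ker m=\{(x,y)\mid m(x)=m(y)\}$. Let $\exp_0(n)=n$ and $\exp_{j+1}(n)=2^{\exp_j(n)}$. We write $0$-EXPSPACE for PSPACE.

Fix a finite set $\mathit{Agts}$ of agents, and let $\overline A=\mathit{Agts}\setminus A$. A *concurrent game structure* (CGS) $\mathcal G=(S,s_0,\mathbb A,\kappa,L)$ has finite sets $S$ of states and $\mathbb A$ of actions, an initial state $s_0$, a transition function $\kappa:S\times\mathbb A^{\mathit{Agts}}\to S$, and a labeling $L$ of states by atomic propositions. It is given explicitly.

**HyperATL$^*_S$.** Formulas are generated by
$$\psi::=a_\pi\mid\neg\psi\mid\psi\wedge\psi\mid\mathsf X\psi\mid\psi\,\mathsf U\,\psi\mid\varphi_\pi,\qquad \varphi::=\langle\!\langle A\rangle\!\rangle_\xi\,\pi.\,\varphi\mid[\![A]\!]_\xi\,\pi.\,\varphi\mid\psi .$$
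The sharing constraint $\xi$ relates no agent in $A$ to an agent in $\overline A$. We may assume that it is an equivalence relation.

A formula $\psi$ is evaluated as in LTL, synchronously on an assignment $\Pi$ of paths to path variables. A nested formula $\varphi_\pi$ holds if the closed formula $\varphi$ holds in the current state of $\pi$.

Let $\mathit{shr}(A,\xi)$ be the set of strategy vectors for $A$ that give equal strategies to $\xi$-related agents. Then $s,\Pi\models\langle\!\langle A\rangle\!\rangle_\xi\,\pi.\,\varphi$ means
$$\exists\mathbf f\in\mathit{shr}(A,\xi).\ \forall\mathbf f'\in\mathit{shr}(\overline A,\xi).\quad s,\Pi[\pi\mapsto\mathit{Play}(s,\mathbf f\oplus\mathbf f')]\models\varphi ,$$
where $\oplus$ joins the two vectors. For $[\![A]\!]_\xi$, the quantifiers are $\forall\mathbf f\,\exists\mathbf f'$. Strategies and plays are defined in Section 4.

**Automata.** An $X$-labeled $B$-tree is a function $B^*\to X$. An alternating parity automaton on such trees maps each state and letter to a positive Boolean formula over pairs (direction, state). We allow *true* and *false*. We use the following standard facts (Rabin 1972; Muller and Schupp 1995; Grädel, Thomas, and Wilke 2002).

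- An alternating automaton with $n$ states has an equivalent nondeterministic parity automaton with $2^{\mathrm{poly}(n)}$ states and $\mathrm{poly}(n)$ colors. The new transitions on a letter are computed from the old transitions on that letter, in time exponential in $n$ and $|B|$.
- Emptiness of a nondeterministic parity automaton is decidable in time polynomial in its size and exponential in its number of colors. A nonempty automaton accepts a computable *regular* tree, that is, one given by a finite Moore machine.
- Alternating automata on words define effectively $\omega$-regular languages. Their emptiness can be tested in space polynomial in the number of states and the length of a letter.

The next lemma combines projection with the narrowing operation of Kupferman and Vardi (2001).

**Lemma 1.** *Let $\mu:B\to C$ be a surjection, and let $\mathcal B$ be an alternating automaton with $n$ states on $(X\times Y)$-labeled $B$-trees. We can construct an alternating automaton with $2^{\mathrm{poly}(n)}$ states that accepts $T:C^*\to Y$ iff, for some $H:B^*\to X$, $\mathcal B$ accepts $x\mapsto(H(x),T(\mu(x)))$.*

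*Proof.* Make $\mathcal B$ nondeterministic, with transition sets $\delta(q,(h,y))\subseteq Q^B$. Keep its states and colors, and put
$$\delta'(q,y)=\bigvee_{h\in X}\ \bigvee_{(q_b)_b\in\delta(q,(h,y))}\ \bigwedge_{b\in B}(\mu(b),q_b).$$
A run of this automaton on $T$ can be indexed by $B^*$, with the copy indexed by $x$ reading the node $\mu(x)$. Its disjunctive choices are precisely a labeling $H$ together with a run of the nondeterministic automaton on the combined tree. The two runs have the same color sequences. ∎

## 4 HyperATL$^*_S$ with Views

Let $\Sigma$ be a finite nonempty set of *signals* and $O$ a finite set of *observations*. Each agent $i$ has a *view* $v_i:\Sigma\to O$. A CGS *over* $\Sigma$ has an additional function $\lambda:S\to\Sigma$. Several states may emit the same signal.

**Semantics.** A strategy is a function $O^*\to\mathbb A$. The path $p=\mathit{Play}(s,\mathbf f)$ is defined by $p(0)=s$ and $p(t+1)=\kappa(p(t),\mathbf a_t)$, where
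$$\mathbf a_t(i)=\mathbf f(i)\big(v_i(\lambda(p(1)\cdots p(t)))\big).$$
Observations begin with the first transition. Strategies are chosen after $s$ and $\Pi$ are fixed, and may depend on both. For $\Sigma=O=S$ and identity maps, this is the semantics of Beutner and Finkbeiner (2024a).

**Profiles.** The *profile* of a quantifier with coalition $A$ and constraint $\xi$ consists of the views $(v_i)_{i\in A}$ and the restriction of $\xi$ to $A$. Its *invariant problem* asks whether a given CGS over $\Sigma$ satisfies
$$\langle\!\langle A\rangle\!\rangle_\xi\,\pi.\ \mathsf G\,\mathit{ok}_\pi .$$

When working with a profile, we tag each observation $v_i(\sigma)$ with the $\xi$-class of $i$, and let $O$ be the set of tagged observations. Agents that do not share a strategy then have views with disjoint ranges. On nonempty histories, a vector in $\mathit{shr}(A,\xi)$ therefore amounts to a single function $f:O^+\to\mathbb A$ used by all of $A$.

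**Relayed Forks.** For $i,j\in A$, let
$$R_{ij}=\{(v_i(\sigma),v_j(\sigma))\mid\sigma\in\Sigma\}.$$
A *route* is a sequence of *links* $(i_1,j_1),\dots,(i_k,j_k)\in A\times A$ with $k\ge1$. A *trail* along it is a sequence $o_0,\dots,o_k$ with $(o_{l-1},o_l)\in R_{i_lj_l}$ for all $l$. Thus $o_l$ is seen by $j_l$ under one signal and by $i_{l+1}$ under a possibly different signal. Because of the tags, these two agents use the same strategy.

**Definition 1.** A *relayed fork* is a route with four trails $a,a',b,b'$ such that, for $0\le l\le k$,
$$a_l=a'_l\iff l=0,\qquad\qquad b_l=b'_l\iff l=k .$$
A profile without a relayed fork is *fork-free*.

A relayed fork of length one exists exactly when two views have incomparable kernels. Hence every fork-free profile is *hierarchical*: the kernels of its views form a chain.

**Example 2 (Running Example).** Let $v_1(x,y)=(x,y)$, $v_2(x,y)=(y,x)$, and $v_3(x,y)=x$, where only agents 1 and 2 share a strategy. For all bits $x,y$, the sequence $x,\ (x,y),\ y$ is a trail along $(3,1),(2,3)$. Varying $y$ gives $a,a'$, and varying $x$ gives $b,b'$. This hierarchical profile has a relayed fork.

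Now let $v_3(x,y)=x\vee y$ instead. Every link preserves the value of $x\vee y$. The last link of a relayed fork merges two observations, so it must end at agent 3. But then $a_0=a_0'$ implies $a_k=a_k'$. This profile is fork-free.

**Proposition 1.** *A profile is fork-free if (1) all its views are injective, or (2) it is hierarchical and no two agents share a strategy, or (3) it is hierarchical and has two agents.*

*Proof.* (1) Every $R_{ij}$ is a partial function, so $a_0=a_0'$ implies $a_1=a_1'$.

(2) Each position of a relayed fork belongs to a unique agent. Let $i$ be a least informed one among these agents, say at position $l$. Every observation on a trail determines the observation of $i$. Consecutive observations come from a common signal, so they determine the same one. Hence $a_l=a_l'$ and $b_l=b_l'$, which gives $0=l=k$.

(3) Let $v_2=e\circ v_1$, and consider a shortest relayed fork. A link $(i,i)$ leaves every trail unchanged, and so does a link $(2,1)$ followed by $(1,2)$. Such a segment cannot be at either end of the route, by Definition 1. It cannot be in the interior, by minimality. However, the first link must then be $(2,1)$, since it separates $a$ from $a'$. The last must be $(1,2)$, since it merges $b$ with $b'$. So $(2,1)$ is followed by $(1,2)$ somewhere, a contradiction. ∎

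We can now state the main result. It places no condition on the views of the opponents.

**Theorem 1.**

1. *If a profile with $A\neq\mathit{Agts}$ has a relayed fork, its invariant problem is undecidable.*
2. *Model checking HyperATL$^*_S$ with views is decidable for all instances in which every quantifier has a fork-free profile or has the coalition $\mathit{Agts}$.*
3. *Whether a profile has a relayed fork is decidable in polynomial time.*

Part 3 is reachability in a graph on $O^4$. Two quadruples are joined if one relation $R_{ij}$ relates them componentwise. We look for a path from the pattern $(=,\ne)$ to the pattern $(\ne,=)$ whose interior vertices have the pattern $(\ne,\ne)$. Sections 5 and 6 prove the other two parts.

## 5 Undecidability

All our reductions use the following conventions. One opponent, the *environment*, resolves all choices outside the coalition, and other opponents have no influence. The coalition's first action is ignored. A failed *check* leads to a sink, which is the only state without $\mathit{ok}$. We describe the actions of the coalition and the environment separately, and take their product as $\mathbb A$.

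*Proof of Theorem 1(1).* It is undecidable whether a finite set of Wang tiles can tile $\mathbb N\times\mathbb N$ (Berger 1966). Fix a relayed fork of length $k$.

For $x,y\in\mathbb N\cup\{\infty\}$ and $0\le l\le k$, define an infinite word $W_l(x,y)$ made of two-letter blocks, numbered from $0$. The first letter of block $t$ is $b'_l$ if $t=x$, and $b_l$ otherwise. The second is $a'_l$ if $t=y$, and $a_l$ otherwise. Then $W_0(x,y)$ depends only on $x$, and $W_k(x,y)$ depends only on $y$.

In our CGS, the environment first selects $l\in\{1,\dots,k\}$. It then chooses $x$ and $y$ on the fly. The CGS emits signals that agent $i_l$ sees as $W_{l-1}(x,y)$ and agent $j_l$ sees as $W_l(x,y)$. Such signals exist by the definition of a trail.

An action of the coalition is a tuple of $k+1$ tiles, indexed from $0$. After block $t$, let $\mathit{left}_t$ be component $l-1$ of the action of $i_l$, and let $\mathit{right}_t$ be component $l$ of the action of $j_l$. If $l<k$, the CGS checks $\mathit{left}_t=\mathit{right}_t$. If $l=k$, it checks for all $t\ge x$ that

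- $\mathit{left}_{t+1}$ fits to the right of $\mathit{left}_t$;
- $\mathit{right}_t=\mathit{left}_t$, if $y=x$;
- $\mathit{right}_{t+1}$ fits above $\mathit{left}_t$, if $y=x+1$.

Finitely many states suffice for these checks.

Suppose $f$ passes all checks. Let $F_l(x,y,t)$ be component $l$ of its value on blocks $0,\dots,t$ of $W_l(x,y)$. The checks for $l<k$ give $F_{k-1}=F_0$. The function $F_0$ does not depend on $y$, and $F_k$ does not depend on $x$. Write them as $F_0(x,t)$ and $F_k(y,t)$.

Put $\tau(c,x)=F_0(x,x+c)$. The first check gives horizontal matching. By the second, $\tau(c,x+1)=F_k(x+1,x+c+1)$. By the third, this tile fits above $\tau(c,x)$. So $\tau$ is a tiling.

Conversely, let $\tau$ be a tiling. For $l<k$, we have $b_l\ne b_l'$. Blocks $0,\dots,t$ of $W_l(x,y)$ therefore reveal whether $x\le t$, and if so they reveal $x$. On this word, let component $l$ of $f$ be $\tau(t-x,x)$ if $x\le t$, and a fixed default tile otherwise. Since $a_k\ne a_k'$, we can likewise let component $k$ be $\tau(t-y,y)$ on blocks $0,\dots,t$ of $W_k(x,y)$ whenever $y\le t$. All remaining values are the default tile.

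Each position $l$ uses its own component, so these definitions do not conflict. The resulting strategy passes all checks. ∎

## 6 Model Checking

Fix a fork-free profile with $A\ne\emptyset$. We first describe how the histories in the domain of a shared strategy depend on each other. We then express a strategy quantifier as a labeling problem on these histories, and solve that problem by elimination.

### 6.1 Transfers

An *alphabet* is a subset of the range of some view in the profile.

**Definition 2.** A *step* is a surjection $e:B\to C$ between alphabets whose graph is contained in some $R_{ij}$. A *transfer* is a composition of steps.

Identities are steps. The restriction of a transfer to a subset, regarded as a map onto its image, is a transfer. The inverse of an injective transfer is also a transfer, because all its steps are bijections and $R_{ji}$ is the converse of $R_{ij}$.

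**Lemma 2.** *Let $m,m'$ be transfers with domain $B$. Their kernels are comparable. If $\ker m\subseteq\ker m'$, then $m'=n\circ m$ for a transfer $n$.*

*Proof.* Suppose that $m$ merges two letters $a,a'$ that $m'$ separates, and that $m'$ merges two letters $b,b'$ that $m$ separates. Traverse the steps of $m$ backwards and then those of $m'$ forwards. This gives a route on which every $o\in B$ has a trail from $m(o)$ through $o$ to $m'(o)$. Let $c$ be the position of $B$ on this route.

Letters merged by a step stay merged under later steps. Hence the trails of $a,a'$ differ at all positions $\ge c$, and those of $b,b'$ differ at all positions $\le c$. Let $l_0<c$ be the last position where the first two trails agree. Let $l_1>c$ be the first position where the other two agree. The segment from $l_0$ to $l_1$ is a relayed fork, a contradiction.

For the second claim, choose $B_0\subseteq B$ that $m$ maps bijectively onto $m(B)$. Take $n=m'|_{B_0}\circ(m|_{B_0})^{-1}$. ∎

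To store the paths bound by outer quantifiers, we add a fresh letter $\bot$ and the *clock alphabet* $\{\bot\}$. For a nonempty alphabet $B\subseteq O$, let $M_B$ consist of all transfers with domain $B$ and the *clock map* $B\to\{\bot\}$. Let $I_B\subseteq M_B$ be the set of injective transfers. The sets $M_\emptyset$ and $M_{\{\bot\}}$ contain only the identity.

**Lemma 3.** *For every nonempty alphabet $B\subseteq O$, there is $\mu\in M_B\setminus I_B$ such that $n\mapsto n\circ\mu$ is a bijection from $M_{\mu(B)}$ to $M_B\setminus I_B$.*

*Proof.* If $B$ has a non-injective transfer, let $\mu$ be one with the smallest kernel. Otherwise, let $\mu$ be the clock map. In both cases $n\circ\mu$ lies in $M_B\setminus I_B$. Every non-injective transfer has this form by Lemma 2, and so does the clock map. Finally, $n$ is unique because $\mu$ is onto. ∎

So the images of a history with letter set $B$ are of two kinds. There are boundedly many renamed copies, and all other images are images of one history, its image under $\mu$.

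### 6.2 Constraint Systems

Let $\Gamma$ be a finite set of parameter letters.

**Definition 3.** A *constraint system* consists of:

- a family of *live* alphabets that contains $\emptyset$ and $\{\bot\}$ and is closed under subsets and under the maps in the sets $M_B$;
- a finite set $\Lambda$ of labels and a function $\mathit{par}:\Lambda\to\Gamma$;
- for each live $B$, a local constraint $\mathit{Loc}_B\subseteq\Lambda^{M_B}$;
- for each nonempty live $B$, an alternating parity automaton $\mathcal A_B$ on $\Lambda^{M_B}$-labeled $B$-trees, with state set $Q_B$ and no initial state;
- for each live $B$ and $o\in B$, a request function $\mathit{req}_{B,o}:\Lambda\to2^{Q_B}$.

A word $u$ is *live* if $\alpha(u)$ is live. Let $g$ assign a label to every live word. We collect the labels of all images of $u$ in the tuple $\hat g(u)\in\Lambda^{M_{\alpha(u)}}$, and define a tree $T_g(u)$ of such tuples:
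$$\hat g(u)(m)=g(m(u)),\qquad\qquad T_g(u)(x)=\hat g(ux)\quad\text{for }x\in\alpha(u)^* .$$
We call $g$ a *solution* if the following hold.

- **(L)** For every live word $u$, we have $\hat g(u)\in\mathit{Loc}_{\alpha(u)}$.
- **(R)** For every live word $uo$ with last letter $o$ and $B=\alpha(uo)$, the automaton $\mathcal A_B$ accepts $T_g(uo)$ from every state in $\mathit{req}_{B,o}(g(u))$.

We refer to the latter condition as (R) *at* $uo$. The *language* of the system consists of all $w\in\Gamma^\omega$ for which some solution has $\mathit{par}(g(\bot^t))=w(t)$ for all $t\ge0$.

**Lemma 4.** *Let $\dot s$ be a state of a CGS, and let $W\subseteq(\Gamma\times S)^\omega$ be $\omega$-regular. We can construct a constraint system with language*
$$\{w\mid\exists\mathbf f\in\mathit{shr}(A,\xi).\ \forall\mathbf f'\in\mathit{shr}(\overline A,\xi).\ (w,\mathit{Play}(\dot s,\mathbf f\oplus\mathbf f'))\in W\}.$$

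*Proof.* The profile is hierarchical. Let agent 1 have a finest view, and put $D=v_1(\Sigma)$. For each $i\in A$, we have $v_i=e_i\circ v_1$ for a step $e_i$ with domain $D$.

Let $\mathbb A_\xi$ be the set of action vectors for $A$ that are constant on $\xi$-classes. A member of $\mathit{shr}(A,\xi)$ is the same as a function $f:O^*\to\mathbb A_\xi$. When agent 1 has observed $u$, agent $i$ plays $\mathbf a_u(i)=f(e_i(u))(i)$.

*Threads.* Take a nondeterministic Büchi automaton for the complement of $W$. Let $Z$ be the set of triples $(s,q,\eta)$, where $s\in S$, $q$ is a state of this automaton, and $\eta$ is an equivalence on $\overline A$. The relation $\eta$ records which opponents share a strategy and have seen the same history so far. The triple $z_0$ consists of $\dot s$, the initial automaton state, and $\xi$ restricted to $\overline A$. Let $F\subseteq Z$ contain the triples with accepting $q$.

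For $\gamma\in\Gamma$, $\mathbf a\in\mathbb A^A$, and $o\in O$, let $\Delta((s,q,\eta),\gamma,\mathbf a,o)$ contain all $(s',q',\eta')$ such that

- $s'=\kappa(s,\mathbf a\oplus\mathbf a')$ for some $\mathbf a'$ that is constant on $\eta$-classes;
- $v_1(\lambda(s'))=o$;
- $q'$ is a successor of $q$ on $(\gamma,s)$;
- $\eta'=\{(i,j)\in\eta\mid v_i(\lambda(s'))=v_j(\lambda(s'))\}$.

A *thread* for $f$ and $w$ is a finite or infinite sequence $z_0o_1z_1o_2z_2\cdots$ with
$$z_{t+1}\in\Delta(z_t,w(t),\mathbf a_{o_1\cdots o_t},o_{t+1}).$$
On a single play, sharing among opponents requires only that $\eta$-related agents choose equal actions, since histories at different times have different lengths. Hence $f$ witnesses the membership of $w$ iff no thread visits $F$ infinitely often.

*The system.* All alphabets are live. A label is a triple $(\mathit{act},\mathit{par},\mathit{next})\in\mathbb A_\xi\times\Gamma\times(2^Z)^O$. The constraint $\mathit{Loc}_\emptyset$ requires $\Delta(z_0,\mathit{par},\mathit{act},o)\subseteq\mathit{next}(o)$ for all $o$. All other local constraints are trivial. For $B\not\subseteq D$, there are no states and no requests.

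For nonempty $B\subseteq D$, let $Q_B=Z$, and let $\mathit{req}_{B,o}$ return $\mathit{next}(o)$. On a letter $\theta\in\Lambda^{M_B}$, the automaton $\mathcal A_B$ reads $\gamma$ from the clock component, and reads $\mathbf a(i)$ as entry $i$ of the action vector in $\theta(e_i|_B)$. In state $z$ it does two things:

- for $o\in B$, it sends all states of $\Delta(z,\gamma,\mathbf a,o)$ in direction $o$;
- for $o\notin B$, it rejects unless $\Delta(z,\gamma,\mathbf a,o)$ is contained in the set $\mathit{next}(o)$ of $\theta(\mathrm{id})$.

A branch is accepting if it visits $F$ finitely often.

*Correctness.* Given a witness $f$ for $w$, label $u$ with $f(u)$ and $w(|u|)$. Let $\mathit{next}(o)$ be the set of last states of threads with letters $uo$. Every requested copy of an automaton then follows threads, so it passes all tests and accepts. This labeling is a solution.

Conversely, take a solution for $w$. Let $f$ be its action component, extended arbitrarily to words that are not live. Consider an infinite thread, and call $t\ge1$ *fresh* if $o_t$ has not occurred before.

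We claim that $z_t$ is requested at $o_1\cdots o_t$ for every fresh $t$. For $t=1$, this is $\mathit{Loc}_\emptyset$. If it holds for a fresh $t$, then by (R) one branch of an accepting run follows the thread until the next fresh time. There, the test on $\mathit{next}$ gives the claim. After the last fresh time, a branch of an accepting run follows the thread forever. So the thread visits $F$ finitely often. ∎

### 6.3 Eliminating an Alphabet

**Lemma 5.** *From a constraint system with a nonempty live alphabet contained in $O$, we can construct a system with the same language and fewer live alphabets.*

*Proof.* Choose a live $B\subseteq O$ of maximal cardinality. We remove the alphabets $m(B)$ for all $m\in I_B$. The remaining family is closed under subsets, by maximality. It is closed under images too: a transfer from a live alphabet onto some $m(B)$ must be injective, so its domain is also removed. Let $\mu$ be given by Lemma 3, and put $C=\mu(B)$. This alphabet remains live.

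*Cells.* Call a word *removed* if its alphabet is removed. A *root* is a removed word whose last letter does not occur earlier in it. Injective transfers map roots to roots and divide the roots into orbits. In each orbit, choose one representative with alphabet $B$.

Every removed word is uniquely of the form
$$m(rx)\qquad\text{with } r \text{ a representative},\ m\in I_B,\ x\in B^* .$$
Indeed, its shortest prefix containing all its letters is a root $m(r)$. This root determines $r$. It also determines $m$, because every letter of $B$ occurs in $r$. Then $x$ is determined, since $m$ is injective.

For a root $r$ with alphabet $B$, call $\{m(rx)\mid m\in I_B,\,x\in B^*\}$ its *cell*. Labelings $g$ of this cell correspond bijectively to trees $H:B^*\to\Lambda^{I_B}$, through $H(x)(m)=g(m(rx))$. Lemma 3 identifies $\Lambda^{M_B}$ with $\Lambda^{I_B}\times\Lambda^{M_C}$, and under this identification
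$$T_g(r)(x)=\big(H(x),\ T_g(\mu(r))(\mu(x))\big).\tag{1}$$

Conditions (L) and (R) at a remaining word mention only remaining words. At a removed word, they mention only its own cell and remaining words. Hence, once the remaining words are labeled, the cells can be labeled independently.

*An automaton for a cell.* Let $P=\{(m,q)\mid m\in I_B,\ q\in Q_{m(B)}\}$. For a root $r=uo$ with alphabet $B$, the requests that enter its cell are
$$E(r)=\{(m,q)\in P\mid q\in\mathit{req}_{m(B),m(o)}(g(m(u)))\}.$$
This set is determined by $o$ and $\hat g(u)$, because restrictions of transfers are transfers.

For $\theta\in\Lambda^{M_B}$ and $m\in I_B$, define $\theta^m\in\Lambda^{M_{m(B)}}$ by $\theta^m(n)=\theta(n\circ m)$. Then $\hat g(m(rx))=\hat g(rx)^m$.

For each $E\subseteq P$, we define an alternating automaton $\mathcal B_E$ on $\Lambda^{M_B}$-labeled $B$-trees. Its states are those of $P$, a *sweep* state of even color, and an initial state. On a letter $\theta$ they act as follows.

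- The state $(m,q)$ acts as $q$ does in $\mathcal A_{m(B)}$ on $\theta^m$, with each move $(c,q')$ replaced by $(m^{-1}(c),(m,q'))$. It has the color of $q$.
- The sweep state tests $\theta^m\in\mathit{Loc}_{m(B)}$ for all $m\in I_B$. In each direction $b$, it sends itself and all $(m,q)$ with $q\in\mathit{req}_{m(B),m(b)}(\theta(m))$.
- The initial state acts as the conjunction of the sweep state and all states in $E$.

The sweep state verifies (L) throughout the cell, and (R) at all its words that are not roots. The states of $E(r)$ verify (R) at its roots. Therefore $\mathcal B_{E(r)}$ accepts $T_g(r)$ iff (L) and (R) hold throughout the cell.

Apply Lemma 1 to $\mathcal B_E$ and $\mu$, and call the result $\mathcal D_E$. By (1), for every labeling $g$ of the remaining words,
$$\text{the cell of } r \text{ can be labeled to satisfy (L) and (R)}\iff\mathcal D_{E(r)}\text{ accepts }T_g(\mu(r)).\tag{2}$$

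*The new system.* We make three additions.

1. Each label receives a new component $\mathit{claim}:C\to2^{2^P}$. All old constraints and automata, and the automata $\mathcal D_E$, ignore it.
2. Disjoint copies of all $\mathcal D_E$ are added to $\mathcal A_C$. The function $\mathit{req}_{C,c}$ additionally requests the initial state of $\mathcal D_E$ for every $E\in\mathit{claim}(c)$.
3. For each $o\in B$, we add a local constraint on the words $u$ with $\alpha(u)=B\setminus\{o\}$. It requires the label of $\mu(u)$ to satisfy $E(uo)\in\mathit{claim}(\mu(o))$.

The third condition depends only on $\hat g(u)$, so it is a legal local constraint.

Let $g$ solve the old system. Restrict it to the remaining words. At a word $y$, let $\mathit{claim}(c)$ contain the sets $E$ such that $\alpha(yc)=C$ and $\mathcal D_E$ accepts $T_g(yc)$. The new requests are satisfied by definition. The new local constraints hold by (2).

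Conversely, let $g$ solve the new system, and let $r=uo$ be a representative. The word $\mu(r)=\mu(u)\mu(o)$ has alphabet $C$. By the new local constraint and (R), $\mathcal D_{E(r)}$ accepts $T_g(\mu(r))$. Drop the claims, and use (2) to label each cell. This yields a solution of the old system.

Neither direction changes the parameter word. ∎

### 6.4 Model Checking Algorithm

**Proposition 2.** *The language of a constraint system for a fork-free profile is effectively $\omega$-regular.*

*Proof.* Apply Lemma 5 until only $\emptyset$ and $\{\bot\}$ are live. A labeling is now a word in $\Lambda^\omega$, and an alternating word automaton can check (L) and (R). The language is the image of the set of solutions under $\mathit{par}$. ∎

*Proof of Theorem 1(2).* We follow the outer loop of Beutner and Finkbeiner (2024a). Nested closed formulas are evaluated recursively in every state and replaced by fresh propositions.

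Fix a state $\dot s$. An assignment of paths to a finite set $V$ of variables is a word over $\Gamma=S^V$. We show, from the innermost quantifier outwards, that the assignments satisfying each subformula in $\dot s$ form an effectively $\omega$-regular set.

For the LTL body, this is standard. For $\langle\!\langle A\rangle\!\rangle_\xi$ with a fork-free profile, we use Lemma 4 and Proposition 2. If $A=\emptyset$, we first add a dummy member with a constant view and no influence. For $[\![A]\!]_\xi$, we complement before and after this construction. Finally, $\langle\!\langle\mathit{Agts}\rangle\!\rangle_\xi$ is equivalent to $[\![\emptyset]\!]_\xi$, and $[\![\mathit{Agts}]\!]_\xi$ is equivalent to $\langle\!\langle\emptyset\rangle\!\rangle_\xi$.

For a closed formula, $\Gamma$ has one letter, and the formula holds iff the resulting language is nonempty. ∎

The algorithm also produces programs. We prove the following in Appendix A.

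**Proposition 3.** *Suppose a closed formula $\langle\!\langle A\rangle\!\rangle_\xi\,\pi.\,\varphi$ holds in a CGS and all its quantifiers have fork-free profiles. Then we can compute a witness in $\mathit{shr}(A,\xi)$ that consists of finite-state strategies.*

## 7 Complexity

With unrestricted quantifier nesting, model checking is already non-elementary for HyperATL$^*$ (Beutner and Finkbeiner 2023). To isolate the cost of sharing, we consider one quantifier.

**Definition 4.** A *chain of length $d$* is a sequence $B_1\to\cdots\to B_d$ of nonempty alphabets in $O$, connected by non-injective transfers. The *height* of a profile is the maximal length of a chain. The profile *ends blind* if every chain of maximal length ends in a singleton.

Both the height and this property are computable, since there are finitely many transfers.

**Theorem 2.** *Fix a fork-free profile of height $d$ with $\emptyset\ne A\ne\mathit{Agts}$. Its invariant problem is $(d-1)$-EXPSPACE-complete if the profile ends blind, and $d$-EXPTIME-complete otherwise. The upper bounds hold for $\langle\!\langle A\rangle\!\rangle_\xi\,\pi.\,\psi$ with any fixed LTL formula $\psi$. They increase by at most one exponential if $\psi$ is part of the input.*

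Theorems 1 and 2 together classify the invariant problem of every profile with a nonempty coalition and an opponent. For instance, the fork-free profile of Example 2 has height two and does not end blind, so its invariant problem is 2-EXPTIME-complete.

**Corollary 1.** *For every $d\ge1$, there is a profile with two agents and $d+1$ signals whose invariant problem is $d$-EXPTIME-complete.*

*Proof.* Let $\Sigma=\{0,\dots,d\}$, and let the two agents share a strategy. Put $v_1(x)=x$. Put $v_2(x)=x-1$ for $x\ge2$, and $v_2(x)=x$ otherwise. The profile is fork-free by Proposition 1.

Iterating $v_2$ gives a chain $\{0,\dots,d\}\to\cdots\to\{0,1\}$ of length $d$. A longer chain would map all of $\Sigma$ to one letter. This is impossible, since no $R_{ij}$ relates $0$ to a nonzero letter. Now apply Theorem 2. ∎

Injective views have height one. When they are part of the input, however, a history can have exponentially many renamed copies.

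**Theorem 3.** *Given injective views, a CGS, and a formula $\langle\!\langle A\rangle\!\rangle_\xi\,\pi.\,\psi$ with an LTL body, model checking is 2-EXPTIME-complete. Hardness holds for two sharing agents, one opponent, and $\psi=\mathsf G\,\mathit{ok}_\pi$.*

Without sharing, agents with injective views can be merged into one player, and the invariant problem is in EXPTIME (Reif 1984). Theorems 2 and 3 are proved in Appendices B and C.

## 8 Conclusion

When agents run a common strategy on their own views, hierarchical information no longer ensures decidability, and the number of agents no longer bounds the complexity. The absence of relayed forks takes over the first role, and the height takes over the second. Under this condition, shared strategies can be used throughout HyperATL$^*_S$.

The classification concerns views that are functions of the current signal, over arbitrary game structures. We leave open the finer classification for views computed by fixed finite-state transducers, and for symmetric architectures with fixed internal wiring.

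## A Finite-State Strategies

*Proof of Proposition 3.* For the outermost quantifier, $\Gamma$ has one letter. The last system in the proof of Proposition 2 has a solution, and hence an ultimately periodic one. It suffices to show that a solution given by a Moore machine can be extended backwards through Lemma 5.

The tree $T_g(\mu(r))$ is regular. It is determined by the states that the machine reaches on the images of $\mu(r)$. Hence only finitely many pairs $(E(r),T_g(\mu(r)))$ occur. For each pair, the trees $H$ that label the cell correctly form a nonempty regular tree language. Compute one regular member of it.

As representative of an orbit, choose its lexicographically least root with alphabet $B$. The transfer $m$ that maps the representative to a given root then depends only on the order in which letters first occur in that root.

The new machine records this order. It also runs the old machine on all images of its input under the finitely many maps in the sets $M_{B'}$, for as long as these are defined. On reaching a root $m(r)$, it therefore knows $m$ and the pair $(E(r),T_g(\mu(r)))$. From then on, it applies $m^{-1}$ to its input, runs the machine for the chosen $H$, and outputs component $m$.

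In the initial system, the action component of the resulting solution is the required strategy vector. ∎

## B Upper Bounds

For a formula with one quantifier, $\Gamma$ has one letter, so we omit the clock alphabet and the clock maps. Lemma 5 then needs one change. If $B$ has no non-injective transfer, then $M_B=I_B$, and the cell of $r$ can be labeled correctly iff $\mathcal B_{E(r)}$ is nonempty. In this case we add no claims and no states. We only add the local constraint that $\mathcal B_{E(uo)}$ is nonempty. In the end only $\emptyset$ is live, and we test whether $\mathit{Loc}_\emptyset$ is nonempty.

Let $N=|\mathcal G|+|Z|$, with $Z$ as in Lemma 4. This number is polynomial in $|\mathcal G|$ and exponential in $|\psi|$.

**Time bound of Theorem 2.** The number of eliminations and the sizes of the sets $M_B$ are constants. Let $\mathit{lev}(B)\le d-1$ be the maximal number of transfers in a chain ending in $B$. Injective transfers preserve this level, and non-injective transfers increase it.

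Eliminating $B$ adds $2^{\mathrm{poly}(|P|)}$ states to one automaton of strictly higher level, or adds no states at all. By induction on the level, we have at all times
$$|Q_B|\le\exp_{\mathit{lev}(B)}(\mathrm{poly}(N)).$$

Put $K=\exp_{d-1}(\mathrm{poly}(N))$. Claims are added only when $\mathit{lev}(B)\le d-2$, and they take $|C|\cdot2^{|P|}\le K$ bits. So every automaton has at most $K$ states, and every label has at most $K$ bits. After duplicate disjuncts are removed in Lemma 1, the transition formulas have size polynomial in $K$. All tables and emptiness tests therefore take time $2^{\mathrm{poly}(K)}=\exp_d(\mathrm{poly}(N))$.

**Space bound of Theorem 2.** Suppose the profile ends blind. We store no tables, and recompute requests, transitions, and membership in local constraints on demand. We show by induction on the eliminations that this takes space $\mathrm{poly}(K)$.

If $\mathit{lev}(B)\le d-2$, the nondeterministic version of $\mathcal B_E$ has at most $K$ states. Enumerating letters one at a time yields the transitions of $\mathcal D_E$, or the parity game for the emptiness test, in space $\mathrm{poly}(K)$. This game can be solved in the same space.

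If $\mathit{lev}(B)=d-1$, then $B$ is a singleton. So $\mathcal B_E$ is a word automaton, and its emptiness test takes space $\mathrm{poly}(K)$.

The recursion has constant depth, which gives the bound.

**Upper bound of Theorem 3.** The profile is fork-free by Proposition 1. All transfers are injective, so no states or claims are ever added. There are at most $2^{|O|}$ alphabets, and $|M_B|\le|O|^{|O|}$. Thus $|P|$ is exponential in the input. The number of sets $E$ and the number of letters in $\Lambda^{M_B}$ are doubly exponential. All emptiness tests together take doubly exponential time. ∎

## C Lower Bounds

### C.1 Hierarchical Games

A *hierarchical game* with $d$ players has finitely many positions, including an initial position and some bad ones. Each position shows one symbol on each of the channels $1,\dots,d$. Player $r$ sees channels $r,\dots,d$, with perfect recall. In each round, the players' actions and a move of the environment determine the next position. The players win if they have separate strategies that avoid bad positions. The game is *blind* if channel $d$ is constant.

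The following bounds go back to Reif (1984) and Peterson and Reif (1979); see also Peterson, Reif, and Azhar (2001). We give the argument in our conventions.

**Lemma 6.** *For fixed $d\ge1$, solving hierarchical games is $d$-EXPTIME-hard. Solving blind ones is $(d-1)$-EXPSPACE-hard.*

*Proof.* Let $n$ be polynomial in the input length, and put $\exp_{-1}(n)=\log n$. Say that a game has *scale* $j$ if it is run by a deterministic Turing machine, the *referee*, with polynomially many control states, a fixed tape alphabet, and $O(\exp_j(n))$ cells. The actions and the move of the current round come from sets of polynomial size and are arguments of its transition function. Its control state announces the end of a round, the channel symbols, and badness. A game of scale $-1$ can be written out in polynomial time.

We can reduce the scale from $j\ge0$ to $j-1$ by adding a best-informed player. First clock the referee so that all rounds take equally many steps. This costs a constant factor in space.

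A new channel shows the new player the actions and the move of each old round. This player must write out the old referee's successive configurations, one symbol at a time. The old players act and receive their symbols at the fixed boundaries of old rounds, and their channels are constant in between.

The new referee checks the initial configuration directly. In each configuration, the environment secretly selects a cell. The new referee stores its index and the three symbols around it, and checks that cell in the next configuration. A mismatch is bad, as is a configuration that announces a bad position. This needs only binary counters of length $O(\exp_{j-1}(n))$.

If the new player ever writes a wrong symbol, then its first error is caught on a play that no player can distinguish from the given one up to that point. So a winning team writes the true computation, and the two games have the same winner.

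For the first claim, an alternating machine with space $\exp_{d-1}(n)$ defines a game of scale $d-1$ with one player, who sees all moves. Such machines decide $d$-EXPTIME (Chandra, Kozen, and Stockmeyer 1981). In the first reduction of scale, the new player learns nothing beyond what the old one knows, so we merge the two. After $d-1$ further reductions, we have $d$ players and scale $-1$.

For the second claim, start with a deterministic machine with space $\exp_{d-1}(n)$. There are no actions or moves to display, so the player obtained from the first reduction is blind. It remains blind under the $d-1$ further reductions. ∎

### C.2 Lower Bound of Theorem 2

Take a chain $B_1\to\cdots\to B_d$, with $|B_d|\ge2$ unless the profile ends blind. We reduce from hierarchical games with $d$ players, which are blind if $|B_d|=1$.

Decompose the chain into steps $e_l:C_{l-1}\to C_l$ for $1\le l\le k$, where $e_l$ is contained in $R_{i_lj_l}$. For $d=1$, use one identity step. Let $B_r=C_{l_r}$, with $l_1=0$, and let $m_r:B_1\to B_r$ be the composite transfer.

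For $r<d$, choose $c_r,c_r'\in B_1$ that are separated by $m_r$ and merged by $m_{r+1}$. Choose $c_d,c_d'$ separated by $m_d$ if $|B_d|\ge2$, and equal otherwise.

Encode the symbols shown by a position as a word over $B_1$ of fixed positive length. The symbol on channel $r$ is written in binary with the letters $c_r,c_r'$. If $u$ encodes a history, then $m_r(u)$ determines the history of channels $r,\dots,d$, and is determined by it.

An action of the coalition is an array with entries $[l,r]$, for $1\le r\le d$ and $0\le l\le l_r$. Each entry $[l,r]$ is an action of player $r$. The environment first selects a mode in $\{0,\dots,k\}$.

- In mode $l\ge1$, it repeatedly picks $c\in C_{l-1}$. The CGS emits a signal that $i_l$ sees as $c$ and $j_l$ sees as $e_l(c)$. For all $r$ with $l\le l_r$, it checks that entry $[l-1,r]$ of $i_l$ equals entry $[l,r]$ of $j_l$.
- In mode $0$, the CGS simulates the game. It spells out the code of the current position to agent $i_1$, and then takes entry $[0,r]$ of that agent as the action of player $r$. It checks that no position is bad.

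Since the profile is fixed, this CGS has polynomial size.

Suppose $f$ passes all checks. The modes $l\ge1$ give
$$f(u)[0,r]=f(m_r(u))[l_r,r]\qquad\text{for all }u\in B_1^+ .$$
So the action of player $r$ in mode $0$ depends only on channels $r,\dots,d$. This yields winning strategies for the players.

Conversely, regard winning strategies of the players as functions $F_r$ on $B_r^+$. For $u\in C_l^+$ and $l\le l_r$, put
$$f(u)[l,r]=F_r\big(e_{l_r}\circ\cdots\circ e_{l+1}(u)\big),$$
and choose all other entries arbitrarily. This strategy passes all checks. Lemma 6 completes the proof. ∎

### C.3 Lower Bound of Theorem 3

Ehlers and Finkbeiner (2017) and Bouyer, Markey, and Vester (2014) simulate one tape cell per agent. We simulate one tape cell per renamed copy of a history.

The class 2-EXPTIME equals alternating exponential space (Chandra, Kozen, and Stockmeyer 1981). Take an alternating machine that uses cells $0,\dots,2^n-1$, starts on a blank tape with its input stored in the control, and halts on every branch. Each step is determined by an existential bit and a universal bit, of which the state uses one. Halting configurations repeat forever.

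Let $p_1,\dots,p_n$ be the first $n$ primes, and let $N\ge2^n$ be their product. The signals are $0$, $1$, and the pairs $(l,z)$ with $z\in\mathbb Z_{p_l}$. Agents 1 and 2 share a strategy. The view $v_1$ is the identity. The view $v_2$ fixes $0$ and $1$ and maps $(l,z)$ to $(l,z+1)$. For $k\in\mathbb Z_N$, put
$$\mathit{ad}(k)=(1,k\bmod p_1)\cdots(n,k\bmod p_n).$$
These $N$ words are distinct, and $v_2(\mathit{ad}(k))=\mathit{ad}(k+1)$.

The environment chooses one residue per prime, thereby emitting some $\mathit{ad}(k)$. The CGS remembers only whether $k=0$. The environment then emits the universal bits one at a time.

An action is a tuple $(c^-,c,c^+,x)$ of three cell contents and an existential bit. A cell content is a tape symbol, together with the control state if the head is there. From the end of the address onwards, the CGS checks the following.

1. The entries $(c^-,c,x)$ of agent 2 equal the entries $(c,c^+,x)$ of agent 1.
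2. At first, the entry $c$ of agent 1 is blank, and it carries the initial state exactly if $k=0$.
3. Later, this entry results from agent 1's previous action and the latest universal bit by the local transition rule of the machine.
4. This entry never carries the rejecting state.

The views and the CGS have polynomial size.

Let $f$ pass these checks, and let $y$ be a finite sequence of universal bits. By the first check, the actions $f(\mathit{ad}(k)\,y)$ for $k\in\mathbb Z_N$ are the three-cell windows of one circular tape, and they agree on the existential bit. By the second and third checks, this tape is the configuration reached under $y$ and the earlier existential bits. By the fourth, the machine accepts.

Conversely, an accepting strategy of the machine determines a configuration and an existential bit for each $y$. Let $f(\mathit{ad}(k)\,y)$ be the window around cell $k$ together with this bit. This shared strategy passes all checks. ∎
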